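\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\P{{\mathcal P}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cT{{\mathcal T}}
\def\bm{{\boldsymbol m}}
\def\bnu{{\boldsymbol \nu}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sZ{{\mathsf Z}}
\def\sW{{\mathsf W}}
\def\sD{{\mathsf D}}
\def\sE{{\mathsf E}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Large Deviations Principle for Nash Equilibria of Mean-field Games with Privately Sampled Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a large deviations principle (LDP) for exact Nash equilibria of discrete-time mean-field games in which each agent privately observes the empirical distribution of the shocks of a random fraction $\kappa\in[0,1)$ of the population. The games have finite spaces and a finite horizon, and are entropy-regularized. The agents interact only through Lasry--Lions monotone costs. The rate function is determined by a functional equation that encodes the whole hierarchy of beliefs on a rare event, and this equation can have infinitely many continuous solutions. If the costs are $C^r$ and $L\kappa^r<1$, where $L$ is an explicit Lipschitz constant, then the equilibria select the only solution having a Taylor expansion with remainder of order $r$ at the typical shock distribution, and the LDP holds. For $C^\infty$ costs this covers every $\kappa<1$ and every strength of interaction. The threshold is sharp: whenever $L_0\kappa^r>1$, there is a $C^r$ game with $L\le L_0$ whose equilibria are unique for large populations and converge to the mean-field equilibrium, but satisfy no LDP.
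\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies how the probabilities of rare events at a Nash equilibrium of a large game depend on what the agents know about each other. We give each agent a private sample of the population, and we determine the rate function of the empirical state-action measures in terms of the sampled fraction.

Large deviations for mean-field games are known at the two extremes of information. Under centralized information, Lacker and Ramanan \cite{LaRa} treat static games, Delarue, Lacker and Ramanan \cite{DLR} and Cecchin and Pelino \cite{CePe} treat closed-loop equilibria through the master equation, and Luo and Tangpi \cite{LuTa} treat open-loop equilibria. In these works the agents see a rare event and react to it. Under decentralized information, Saldi \cite{Sal} proves an LDP in discrete time when every agent applies the infinite-population equilibrium policy, which does not react. That paper, which is our starting point, stresses that the two kinds of results are different. For monotone games the difference is invisible in the law of large numbers, where distributed, open-loop and closed-loop equilibria are close to one another \cite{CJR}. To our knowledge, no LDP for Nash equilibria was available between the two extremes.

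A new mechanism appears there. Suppose that the shocks are independent with law $\xi$, that their empirical distribution takes an atypical value $q$, and that each agent samples a fraction $\kappa>0$ of the others. Almost every agent sees approximately $q$. The shocks outside her sample are independent of those inside, so she estimates the population distribution as
\[
Bq=\xi+\kappa(q-\xi).
\]
She then believes that the others see $Bq$ and estimate $B^2q$, and so on. This hierarchy needs of the order of $\log N$ steps to reach the typical region $|q-\xi|\lesssim N^{-1/2}$, and each step can multiply an error by the Lipschitz constant of the best response. Monotonicity controls an equilibrium only on average under the prior, so it does not prevent this amplification.

We show that the outcome is decided by the smoothness of the costs. The hierarchy leads to a functional equation, which we call the belief equation. If the costs are $C^r$ and $L\kappa^r<1$, with $L$ as in \eqref{L}, the equation has exactly one solution that is regular at $\xi$ (Theorem~\ref{thm1}). The Nash policies then converge to the policy of this solution uniformly over all observations, however unlikely, and the LDP follows (Theorem~\ref{thm2}). Beyond this threshold the LDP can fail (Theorem~\ref{thm3}). Samples of size $o(N)$ give the rate function of \cite{Sal}, while every positive fraction can give a different one (Section~\ref{sec3}).

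These results concern finite spaces, a finite horizon and entropy-regularized monotone costs. The dynamics contain no mean-field term, and a sample reveals the exogenous shocks of other agents, not their controlled states. The dynamics are therefore less general than those of \cite{Sal}, where the policy is given in advance.

Several ideas come from earlier work. Higher-order beliefs are a classical subject \cite{Rub,MoSh}, and Weinstein and Yildiz \cite{WeYi} show that their influence fades when best responses form a contraction. Here best responses may be strongly expanding. The contraction of iterated expectations of signal frequencies is used in the theory of common learning \cite{CEMS,FII}. We use the duality argument of Lasry and Lions \cite{LaLi}, and, as in \cite{CDLL}, we compare the equilibrium with an approximate solution of the finite game. Solving a functional equation first for a Taylor polynomial and then by contraction on the remainder is a classical method \cite{Ste,KCG}. Our main task is to carry it out inside the $N$-agent game, uniformly in $N$.

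\smallskip
\noindent\textbf{Notation.} For a finite set $\sE$, $\P(\sE)\subset\R^{\sE}$ is the set of probability measures, $|\cdot|$ is the $\ell^1$ norm, $\langle\cdot,\cdot\rangle$ is the scalar product, and $\osc f=\max f-\min f$. Relative entropy is denoted by $R(\,\cdot\,|\,\cdot\,)$. Constants $C$ may change from line to line and never depend on $N$.

\section{Game Model}

Fix a horizon $T\ge0$, a state space $\sX$, an action space $\sA$ and shock spaces $\sW_0,\dots,\sW_T$, all finite. Put $\sZ=\sX\times\sA$, $\Omega_t=\sW_0\times\dots\times\sW_t$ and $\Omega=\Omega_T$. The shock paths $w_i=(w_i(t))_{t\le T}$, $i=1,\dots,N$, are i.i.d.\ with law $\xi=\xi_0\otimes\dots\otimes\xi_T$, which has full support. The state-action pair of Agent~$i$ is $z_i(t)=(x_i(t),a_i(t))$, and
\[
x_i(t)\sim p_t\big(\,\cdot\,|z_i(t-1),w_i(t)\big),
\]
where $p_0$ depends on $w_i(0)$ only. All transitions and action choices use independent private randomness.

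For $q\in\P(\Omega)$ and $\omega\in\Omega_t$, we write $q(\omega)$ for the marginal mass of $\omega$. Let $q^{[t]}$ be the product of the marginal of $q$ on $\Omega_t$ with $\xi_{t+1}\otimes\dots\otimes\xi_T$, and let $\sD_t=\{q:q=q^{[t]}\}$. Then
\[
\xi\in\sD_0\subset\dots\subset\sD_T=\P(\Omega),\qquad |q^{[t]}-\xi|\le|q-\xi|.
\]

Agent~$i$ is assigned a uniformly random set $S_i$ of $k_N$ other agents. These sets are independent of each other and of the shocks, and are not revealed. We suppose throughout that
\[
\kappa_N=k_N/N\longrightarrow\kappa\in[0,1).
\]
Let $s_i=k_N^{-1}\sum_{j\in S_i}\delta_{w_j}$, with $s_i=\xi$ if $k_N=0$. At time $t$, Agent~$i$ observes
\[
\eta_i(t)=\big((w_i(0),\dots,w_i(t)),\,s_i^{[t]}\big)\in\Omega_t\times\sD_t,
\]
that is, her own shocks and the empirical distribution of the shock histories in her sample. Her history $h_i(t)$ consists of $\eta_i(t)$, her states up to time $t$ and her earlier actions. A \emph{policy} $\pi^i$ is any sequence of stochastic kernels $\pi^i_t(\,\cdot\,|h_i(t))$ on $\sA$. Define
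\[
b^N(t)=\frac1N\sum_{j}\delta_{z_j(t)},\qquad b^{N,i}(t)=\frac1{N-1}\sum_{j\ne i}\delta_{z_j(t)}.
\]
The cost of Agent~$i$ is
\[
E\sum_{t=0}^T\Big[c_t\big(z_i(t),b^{N,i}(t)\big)+\log\pi^i_t\big(a_i(t)|h_i(t)\big)\Big].
\]
The second term is the usual entropy regularization \cite{AKS,CuKo}. Any positive weight on it can be absorbed by rescaling $c_t$. A profile of policies is a \emph{Nash equilibrium} if no agent can lower her cost by changing her own policy. We identify profiles that agree on all histories of positive probability.

We write $c_t(b)\in\R^{\sZ}$ for $c_t(\cdot,b)$, and we fix an integer $r\ge1$.

\begin{assumption}\label{as1}
Each $c_t$ extends to a $C^r$ map from $\R^{\sZ}$ to $\R^{\sZ}$, and $\langle b-b',c_t(b)-c_t(b')\rangle\ge0$ for all $b,b'\in\P(\sZ)$.
\end{assumption}

Let $K_t$ be the least constant with $\osc(c_t(b)-c_t(b'))\le K_t|b-b'|$ on $\P(\sZ)$, and set
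\begin{equation}\label{L}
L=\frac12\sum_{t=0}^T(t+1)K_t.
\end{equation}

\begin{assumption}\label{as2}
$L\kappa^r<1$.
\end{assumption}

If the costs are $C^\infty$, Assumption~\ref{as2} holds for all large $r$, whatever the values of $L$ and $\kappa<1$.

A \emph{mean-field equilibrium} is a flow $(b^{\bm}(t))_{t\le T}$ of state-action distributions generated by a policy $\pi^{\bm}$ that is optimal for the regularized single-agent problem with costs $c_t(b^{\bm}(t))$. Under Assumption~\ref{as1} it exists and is unique; see the proof of Lemma~\ref{lem-jet}.

\subsection{Main Result}

A \emph{field} is a family $b=(b_t)_{t\le T}$ of maps $b_t:\sD_t\to\P(\sZ)$. We think of $b_t(q)$ as the state-action distribution when the shocks so far have empirical distribution $q$. Recall that $Bq=\xi+\kappa(q-\xi)$. Given a field, set $V_{T+1}=0$ and, for $q\in\sD_t$,
\begin{gather}
Q_t(z,q)=c_t\big(z,b_t(Bq)\big)+\sum_{w,x'}\xi_{t+1}(w)\,p_{t+1}(x'|z,w)\,V_{t+1}(x',q),\label{bell}\\
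V_t(x,q)=-\log\sum_a e^{-Q_t(x,a,q)},\qquad \pi_t(a|x,q)=e^{V_t(x,q)-Q_t(x,a,q)}.\label{soft}
\end{gather}
For $q\in\P(\Omega)$, define a stochastic kernel on $\sZ^{T+1}$ given $\Omega$ by
\begin{equation}\label{kernel}
P^q\big(z(0),\dots,z(T)\,|\,w\big)=\prod_{t=0}^T p_t\big(x(t)|z(t-1),w(t)\big)\,\pi_t\big(a(t)|x(t),q^{[t]}\big).
\end{equation}

\begin{definition}
A field $b$ solves the \emph{belief equation} if, for all $t$ and $q\in\sD_t$, $b_t(q)$ is the law of $z(t)$ under $q\otimes P^q$. It is \emph{regular} if each $b_t$ equals a polynomial in $q$ plus $O(|q-\xi|^r)$ on $\sD_t$.
\end{definition}

Thus the behavior at $q$ is a best response to the behavior at the points $Bq^{[t]}$. The equation can have infinitely many continuous solutions (Proposition~\ref{prop2}).

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1} and~\ref{as2}, the belief equation has exactly one regular solution $b^\kappa$. This solution is continuous.
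\end{theorem}

Let $\pi^\kappa$ and $P^q_\kappa$ be the objects \eqref{soft} and \eqref{kernel} for $b^\kappa$. Recall that random elements $Y_N$ of a compact metric space satisfy the LDP with a lower semicontinuous rate function $J$ if, for all closed $F$ and open $O$,
\[
\limsup_N\tfrac1N\log\rP\{Y_N\in F\}\le-\inf_FJ,\qquad \liminf_N\tfrac1N\log\rP\{Y_N\in O\}\ge-\inf_OJ.
\]
The following is our main result.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{itemize}
\item[(a)] For all large $N$ there is a unique Nash equilibrium. In it all agents use the same policy, of the form $\pi^N_t(\,\cdot\,|x_i(t),\eta_i(t))$.
\item[(b)] We have $|\pi_t^N(\,\cdot\,|x,\omega,q)-\pi^\kappa_t(\,\cdot\,|x,q)|\to0$, uniformly over $t$, $x$ and all possible values $(\omega,q)$ of $\eta_i(t)$.
\item[(c)] At the Nash equilibrium, $d^N=\frac1N\sum_i\delta_{(w_i,z_i)}$ satisfies the LDP on $\P(\Omega\times\sZ^{T+1})$ with the rate function
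\[
I_\kappa(\Lambda)=R\big(\Lambda\,\big|\,\xi\otimes P_\kappa^{\Lambda_\Omega}\big),
\]
where $\Lambda_\Omega$ is the marginal on $\Omega$. Moreover, $(b^N(t))_{t\le T}$ satisfies the LDP on $\P(\sZ)^{T+1}$ with the rate function
\[
J_\kappa(\bnu)=\inf\{I_\kappa(\Lambda):\Lambda_t=\nu_t\ \forall t\},
\]
where $\Lambda_t$ is the law of $z(t)$ under $\Lambda$.
\end{itemize}
\end{theorem}

The threshold in Assumption~\ref{as2} cannot be improved.

\begin{theorem}\label{thm3}
Let $k_N/N\to\kappa\in(0,1)$, $r\ge1$ and $L_0\kappa^r>1$. There is a game with $T=0$, two states and two actions, which satisfies Assumption~\ref{as1} with $L\le L_0$ and has the following properties. Its Nash equilibrium is unique for all large $N$, and $b^N(0)\to b^{\bm}(0)$ in probability, but $\{b^N(0)\}$ does not satisfy the LDP with any rate function.
\end{theorem}

\section{Comparison with Prior Literature}\label{sec3}

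We first compare $J_\kappa$ with the rate function of \cite{Sal}. Let $\Lambda^{\bm}\in\P(\sZ^{T+1})$ be the law of a state-action path under $\pi^{\bm}$. For dynamics without a mean-field term, the formula of \cite{Sal} reads
\[
J(\bnu)=\inf\big\{R(\Lambda|\Lambda^{\bm}):\Lambda\in\P(\sZ^{T+1}),\ \Lambda_t=\nu_t\ \forall t\big\}.
\]

\begin{proposition}
Under Assumption~\ref{as1}, $J_0=J$. Hence $J$ is the rate function of the Nash equilibria whenever $k_N=o(N)$.
\end{proposition}

\begin{proof}
If $\kappa=0$, then Assumption~\ref{as2} holds and $Bq=\xi$. So $\pi^0$ does not depend on $q$, and the belief equation at $q=\xi$ shows that $\pi^0=\pi^{\bm}$. By the chain rule, minimizing $I_0$ over measures with a given marginal $\Lambda$ on $\sZ^{T+1}$ gives $R(\Lambda|\Lambda^{\bm})$.
\end{proof}

If one formally sets $\kappa=1$, the belief equation says that the agents play the equilibrium corresponding to the realized shock distribution. This is the mechanism behind the centralized results \cite{LaRa,DLR,CePe,LuTa}. To compare the intermediate regime with both extremes, we introduce a family of examples.

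Let $T=0$, $\sW_0=\sX=\sA=\{-1,1\}$ and $x_i(0)=w_i(0)$. Write $\beta_y$ for the law on $\{-1,1\}$ with mean $y$, and take $\xi=\beta_0$. Let $\bar x(b)$ and $\bar a(b)$ be the mean state and the mean action under $b$. Fix $\lambda>1$ and $\varepsilon\in(0,1)$. Choose $\theta\in(0,1)$ and an odd $C^\infty$ function $\phi$ with $0\le\phi'\le1+\varepsilon$ and $\phi=\tanh^{-1}$ on $[-\theta,\theta]$. For $g\in C^r(\R)$ with $|g'|\le\varepsilon$, set
\begin{equation}\label{ex}
c_0(x,a,b)=a\,\phi\big(\lambda\bar a(b)-g(\bar x(b))\big)+\varepsilon\,x\,\bar x(b).
\end{equation}
Let $\Delta$ denote increments between two measures. By the mean value theorem, for some $\gamma\in[0,2]$,
\[
\langle\Delta b,\Delta c_0\rangle=\gamma\big(\lambda(\Delta\bar a)^2-\Delta\bar a\,\Delta g\big)+\varepsilon(\Delta\bar x)^2\ge-\frac{\gamma(\Delta g)^2}{4\lambda}+\varepsilon(\Delta\bar x)^2\ge0.
\]
So Assumption~\ref{as1} holds, and $L\le(1+\varepsilon)(\lambda+\varepsilon)+\varepsilon$. The solutions of the belief equation are the fields $b_0(\beta_y)=\beta_y\otimes\beta_{u(y)}$ with
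\begin{equation}\label{exeq}
u(y)=\tanh\phi\big(g(\kappa y)-\lambda u(\kappa y)\big),\qquad y\in[-1,1].
\end{equation}
If $u^\kappa$ is the regular solution, then $J_\kappa(\nu)=R(\nu\,|\,\beta_0\otimes\beta_{u^\kappa(\bar x(\nu))})$. Any $u$ with $|u|\le\theta$ and
\begin{equation}\label{lin}
u(y)+\lambda u(\kappa y)=g(\kappa y)
\end{equation}
solves \eqref{exeq}. Conversely, a solution of \eqref{exeq} with $|u|<\theta$ solves \eqref{lin}. For $\kappa\in(0,1)$, choose $\zeta\in\mathbb C$ with $\kappa^\zeta=-1/\lambda$, and put $h(0)=0$ and
\begin{equation}\label{h}
h(y)=\theta\,\mathrm{Re}\,|y|^\zeta,\qquad \alpha=\mathrm{Re}\,\zeta=\frac{\log\lambda}{\log(1/\kappa)}>0.
\end{equation}
Then $h$ is continuous, $h(1)=\theta$, and $h(y)+\lambda h(\kappa y)=0$.

\begin{proposition}\label{prop2}
In the family \eqref{ex}, each of the following occurs for some $g\in C^\infty$.
\begin{itemize}
\item[(a)] The rate functions $J_\kappa$, $\kappa\in[0,1)$, are pairwise distinct.
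\item[(b)] For every $\kappa\in(0,1)$, the belief equation has infinitely many continuous solutions.
\item[(c)] Equation \eqref{exeq} with $\kappa=1$ has a unique solution $u^1$, but $u^\kappa$ does not converge uniformly to $u^1$ as $\kappa\uparrow1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $g(y)=\gamma y$ with $\gamma=\min(\varepsilon,\theta)$. Then $u^\kappa(y)=\gamma\kappa y/(1+\lambda\kappa)$, and $J_\kappa(\beta_1\otimes\beta_1)=\log(4/(1+u^\kappa(1)))$ is strictly decreasing in $\kappa$.

(b) Take $g=0$ and $u=\gamma h$ with $\gamma\in[0,1]$.

(c) Let $\kappa(n)=3^{-1/n}$. On the Fr\'echet space of $C^\infty$ functions supported in $[1/4,1/2]$, consider the continuous linear functionals
\[
F_n(g)=\sum_{j\ge0}(-\lambda)^jg\big(\kappa(n)^{j+1}\big).
\]
A bump of height one at $1/3$, whose width is a small multiple of $1/n$, has $C^l$ norm $O(n^l)$ for each $l$ and gives $|F_n|=\lambda^{n-1}$. So the $F_n$ are not equicontinuous. By the Banach--Steinhaus theorem, $\sup_n|F_n(g)|=\infty$ for some $g$. Rescale $g$ so that $|g|\le\theta$ and $|g'|\le\varepsilon$.

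For $\kappa=1$, the right side of \eqref{exeq} is nonincreasing in $u(y)$. The unique solution is therefore $u^1=g/(1+\lambda)$, and $|u^1|\le\theta/2$. For $\kappa<1$, the function that vanishes on $[-1,1/4]$ and is extended recursively by \eqref{exeq} is a regular solution, so it is $u^\kappa$. If $|u^{\kappa(n)}|<\theta$, then \eqref{lin} gives $u^{\kappa(n)}(1)=F_n(g)$. Hence $\sup|u^{\kappa(n)}|\ge\theta$ for infinitely many $n$.
\end{proof}

Part (c) says that, on rare events, almost complete observation need not resemble complete observation. This is reminiscent of the electronic mail game \cite{Rub}, although the present game is monotone.

\section{Proof of Large Deviations Principle}

We first show that monotonicity makes the equilibrium stable in mean square. Next we solve the belief equation and construct a polynomial approximate equilibrium whose error is $O(N^{-r/2})$ in the typical region. Finally we carry this accuracy outward along the hierarchy of beliefs. Throughout, Assumption~\ref{as1} holds and $N$ is large. Assumption~\ref{as2} is used only in the proof of Theorem~\ref{thm1} and in Section~\ref{sec-final}.

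\subsection{Best Responses and Stability}

Let $\cG$ be the $\sigma$-algebra generated by all shocks and samples. Under any profile, the paths $z_1,\dots,z_N$ are independent given $\cG$. The conditional law $m_i(t)$ of $z_i(t)$ is a function of $\eta_i(t)$, determined by the policy of Agent~$i$ alone.

Call $\eta=(\omega,q)$ \emph{attainable} at time $t$ if $\rP\{\eta_i(t)=\eta\}>0$, and write $E_\eta$ and $\rP_\eta$ for conditioning on this event. All statements about the $N$-agent game refer to attainable $\eta$, and $j$ denotes an agent other than $i$.

An \emph{array} is a family of real functions $\ell_t(z,\eta)$ on $\sZ\times\Omega_t\times\sD_t$, $t\le T$. We write $\ell_t(\eta)\in\R^\sZ$. For a policy $\sigma$ of Agent~$i$, put
\[
W(\sigma;\ell)=E\sum_t\big[\ell_t(z_i(t),\eta_i(t))+\log\sigma_t(a_i(t)|h_i(t))\big].
\]
For $m\in\P(\sZ)^N$, let $C_{t,i}(m)=E\,c_t\big(\frac1{N-1}\sum_{j\ne i}\delta_{Z_j}\big)$, where the $Z_j\sim m_j$ are independent. The cost of Agent~$i$ is $W(\pi^i;\ell^i)$, where
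\begin{equation}\label{env}
\ell^i_t(\eta)=E_\eta\,C_{t,i}(m(t))
\end{equation}
depends only on the policies of the others.

Given an array $\ell$, set $V_{T+1}^N=0$ and
\begin{equation}\label{bellN}
Q^N_t(z,\eta)=\ell_t(z,\eta)+E_\eta\sum_{x'}p_{t+1}(x'|z,w_i(t+1))\,V^N_{t+1}(x',\eta_i(t+1)),
\end{equation}
and obtain $V^N_t$ and $\pi^N_t$ from $Q^N_t$ as in \eqref{soft}. We write $Q^N[\ell]$ and $\pi^N[\ell]$ to show the dependence on $\ell$. Let $m^N_t[\ell](\eta)$ be the value of $m_i(t)$ under $\pi^N[\ell]$ when $\eta_i(t)=\eta$.

Since $Q^N_t=V^N_t-\log\pi^N_t$, a telescoping sum gives
\[
W(\sigma;\ell)-W(\pi^N[\ell];\ell)=E\sum_t\log\big(\sigma_t/\pi^N_t[\ell]\big),
\]
with the expectation taken under $\sigma$. This is the expected relative entropy between the conditional laws of the path $z_i$ given $\cG$ under the two policies. By Pinsker's inequality, with $m_i$ computed under $\sigma$,
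\begin{equation}\label{pinsker}
W(\sigma;\ell)-W(\pi^N[\ell];\ell)\ge\frac1{2(T+1)}\sum_tE\big|m_i(t)-m^N_t[\ell](\eta_i(t))\big|^2.
\end{equation}
The identity also shows that $\pi^N[\ell]$ is the unique best response to $\ell$.

Let $H_N(\ell)$ be the array \eqref{env} when all other agents use $\pi^N[\ell]$. Restricted to attainable points, $H_N$ is a bounded continuous map on a finite-dimensional space. By Brouwer's theorem it has a fixed point $\bar\ell_N$. The policy $\pi^N=\pi^N[\bar\ell_N]$, used by all agents, is a Nash equilibrium.

\begin{lemma}\label{lem-stab}
For large $N$ the Nash equilibrium is unique, and for every array $\ell$,
\[
\sum_tE\big|(m^N_t[\bar\ell_N]-m^N_t[\ell])(\eta_i(t))\big|^2\le C\sum_tE\big|(H_N(\ell)-\ell)_t(\eta_i(t))\big|^2.
\]
\end{lemma}

\begin{proof}
We first show that, for $m,m'\in\P(\sZ)^N$ and $v=m-m'$,
\begin{equation}\label{almost}
\sum_i\langle v_i,C_{t,i}(m)-C_{t,i}(m')\rangle\ge-o(1)\sum_i|v_i|^2
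\end{equation}
uniformly. Let $m''$ be on the segment from $m'$ to $m$, and let $\bar m=\frac1N\sum_jm''_j$. The map $C_{t,i}$ is multilinear. Its derivative at $m''$ in the direction $v$ is
\[
\sum_{j\ne i}\sum_{z}v_j(z)\,E\Big[c_t\Big(Y_{ij}+\frac{\delta_{z}}{N-1}\Big)-c_t(Y_{ij})\Big],\qquad Y_{ij}=\frac1{N-1}\sum_{l\ne i,j}\delta_{Z_l},
\]
where $Z_l\sim m_l''$ and we used $\sum_zv_j(z)=0$. The Jacobian $Dc_t$ is continuous and $E|Y_{ij}-\bar m|\le CN^{-1/2}$. So this derivative equals
\[
\frac1{N-1}Dc_t(\bar m)\Big(\sum_lv_l-v_i\Big)+o(1)\,\frac1N\sum_l|v_l|.
\]
By monotonicity, $\langle y,Dc_t(\bar m)y\rangle\ge0$ for every $y$ of total mass zero. Pairing with $v_i$, summing over $i$ and integrating along the segment gives \eqref{almost}.

Now take any Nash equilibrium, with conditional laws $m_i(t)$ and arrays $\ell^i$. Put $m'_i(t)=m^N_t[\ell](\eta_i(t))$ and $v=m-m'$. Add the inequality $W(\pi^N[\ell];\ell^i)-W(\pi^i;\ell^i)\ge0$ to \eqref{pinsker} with $\sigma=\pi^i$. The entropy terms cancel. Since $v_i(t)$ is a function of $\eta_i(t)$, we obtain
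\begin{align*}
\frac1{2(T+1)}\sum_tE|v_i(t)|^2\le{}&\sum_tE\big\langle v_i(t),(\ell-H_N(\ell))_t(\eta_i(t))\big\rangle\\
&-\sum_tE\big\langle v_i(t),C_{t,i}(m(t))-C_{t,i}(m'(t))\big\rangle.
\end{align*}
Average over $i$, and use \eqref{almost} and the Cauchy--Schwarz inequality. This bounds $\frac1N\sum_{i,t}E|v_i(t)|^2$ by the right side in the statement, and so proves the estimate. For $\ell=\bar\ell_N$ it gives $v=0$. Then $\ell^i=\bar\ell_N$ and $\pi^i=\pi^N$ for all $i$.
\end{proof}

This proves Theorem~\ref{thm2}(a). We also need pointwise estimates. For two arrays $\ell,\ell'$, put
\[
\Delta_t(\eta)=\osc\big(Q^N_t[\ell]-Q^N_t[\ell']\big)(\cdot,\eta),\qquad e_t(\eta)=\big|m^N_t[\ell](\eta)-m^N_t[\ell'](\eta)\big|.
\]

\begin{lemma}\label{lem-point}
We have
\begin{align}
\Delta_t(\eta)&\le\sum_{\tau\ge t}E_\eta\osc(\ell-\ell')_\tau(\eta_i(\tau)),\label{p1}\\
e_t(\eta_i(t))&\le\frac12\sum_{\tau\le t}\Delta_\tau(\eta_i(\tau)),\label{p2}\\
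\osc\big(H_N(\ell)-H_N(\ell')\big)_t(\eta)&\le K_t\,E_\eta\,e_t(\eta_j(t)).\label{p3}
\end{align}
\end{lemma}

\begin{proof}
The difference of the two functions $V^N_t$ lies between the minimum and the maximum of the difference of the functions $Q^N_t$. So \eqref{p1} follows from \eqref{bellN} by backward induction.

The derivative of the policy \eqref{soft} with respect to $Q_t(x,\cdot)$ in a direction $f$ has norm $\sum_a\pi(a)|f(a)-\langle\pi,f\rangle|\le\frac12\osc f$. Hence the two policies differ by at most $\Delta_\tau/2$ at time $\tau$. Stochastic kernels do not increase $|\cdot|$, which gives \eqref{p2}.

For \eqref{p3}, condition on $\cG$ and couple the two versions of each $z_j(t)$ maximally, independently over $j$. The expected distance between the two empirical measures is at most $\frac1{N-1}\sum_{j\ne i}e_t(\eta_j(t))$. Now use the definition of $K_t$ and symmetry.
\end{proof}

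\subsection{Sampling Estimates}

Let $\hat q=\frac1N\sum_l\delta_{w_l}$, $B_Nq=\xi+\kappa_N(q-\xi)$ and
\[
\rho_N(q)=\kappa_N|q-\xi|+N^{-1/2}.
\]
Note that $\rho_N(q^{[t]})\le\rho_N(q)$. Write $\|Y\|_{\eta,n}=(E_\eta|Y|^n)^{1/n}$.

\begin{lemma}\label{lem-samp}
For each $n\ge1$ we have $E\rho_N(s_i)^n\le C_nN^{-n/2}$ and, for all $\eta=(\omega,q)$,
\begin{gather}
\kappa_N\|s_i-q\|_{\eta,n}+\|\hat q-B_Nq\|_{\eta,n}+\kappa_N\|s_j-B_Nq\|_{\eta,n}\le C_nN^{-1/2},\label{s1}\\
\|\rho_N(s_j)\|_{\eta,n}\le\kappa_N\rho_N(q)+C_nN^{-1/2},\label{s2}\\
\|\rho_N(s_i)\|_{\eta,n}+\|\rho_N(s_j)\|_{\eta,n}+\|\hat q-\xi\|_{\eta,n}\le C_n\rho_N(q).\label{s3}
\end{gather}
Moreover, for each $U>0$ there is $C_U$ such that, for large $N$, all $\eta$ and all $f\ge0$,
\begin{equation}\label{s4}
E_\eta\big[f(\eta_j(T));\,|\hat q-\xi|\le UN^{-1/2}\big]\le C_U\,Ef(\eta_j(T)).
\end{equation}
\end{lemma}

\begin{proof}
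A centered sum of at most $N$ bounded variables, either independent or drawn without replacement, has $L^n$ norm $O(N^{1/2})$ by Hoeffding's inequality \cite{Hoe}. This gives the first claim.

Given the samples and the histories up to time $t$ of the agents in $S_i\cup\{i\}$, the vector $k_N(s_i-q)$ is such a sum, because the later shocks are independent of the conditioning. Also
\[
N(\hat q-B_Nq)=k_N(s_i-q)+\sum_{l\notin S_i\cup\{i\}}(\delta_{w_l}-\xi)+O(1).
\]
Given all shocks and $S_i$, the vector $k_N(s_j-\hat q)$ is such a sum up to $O(1)$. This proves \eqref{s1}. The triangle inequality gives \eqref{s2} and \eqref{s3}.

For \eqref{s4}, let $\nu$ be a possible value of $\hat q$ with $|\nu-\xi|\le UN^{-1/2}$. Given the samples and all shocks up to time $t$, the law of $\hat q$ depends only on $\hat q^{[t]}$. Therefore
\[
\frac{\rP_\eta\{\hat q=\nu\}}{\rP\{\hat q=\nu\}}=\frac{\rP_\eta\{\hat q^{[t]}=\nu^{[t]}\}}{\rP\{\hat q^{[t]}=\nu^{[t]}\}}.
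\]
The numerator on the right is a multinomial point probability for the $N-1-k_N$ unobserved agents. Since $\kappa<1$, Stirling's formula bounds it by $CN^{-(\#\Omega_t-1)/2}$. The same formula bounds the denominator below by $c_UN^{-(\#\Omega_t-1)/2}$ with $c_U>0$. So the ratio is bounded.

By exchangeability, given $\hat q$ and $\eta_i(T)$, the path $w_j$ is a uniform draw from the $N-1$ paths other than $w_i$. Its conditional law is thus at most $2\hat q$, which is twice its law given $\hat q$ alone. Given all shocks and $S_i$, the law of $s_j$ depends only on $(\hat q,w_j)$. Hence $E_\eta[f(\eta_j(T))|\hat q]\le2E[f(\eta_j(T))|\hat q]$, and \eqref{s4} follows.
\end{proof}

\subsection{The Belief Equation}

For an array $\ell$, define $Q[\ell]$ and $\pi[\ell]$ by \eqref{bellN} and \eqref{soft}, but let $\eta=(\omega,q)$ move to $((\omega,w),q)$ with $w\sim\xi_{t+1}$. Let $m_t[\ell](\omega,q)$ be the law of $z(t)$ given the shocks $\omega$ when, at each time $\tau\le t$, the policy is evaluated at $((\omega(0),\dots,\omega(\tau)),q^{[\tau]})$. The estimates \eqref{p1} and \eqref{p2} hold for these objects with the same proof. Define
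\[
\Phi(\ell)_t(q)=\sum_{\omega\in\Omega_t}q(\omega)\,m_t[\ell](\omega,q),\qquad \Gamma(b)_t(\omega,q)=c_t\big(b_t(Bq)\big),
\]
and $H=\Gamma\circ\Phi$. The belief equation is $b=\Phi(\Gamma(b))$.

Let $\cE$ be the finite-dimensional space of arrays that are polynomials of degree less than $r$ in $q\in\sD_t$. Let $\cT$ denote the Taylor polynomial of degree $r-1$ at $q=\xi$, and put $G=\cT\circ H:\cE\to\cE$. The map $G$ is $C^1$, since it involves only derivatives of $c_t$ of order less than $r$.

\begin{lemma}\label{lem-jet}
The map $G$ has exactly one fixed point $\ell^*$, and $\mathrm{Id}-DG(\ell^*)$ is invertible.
\end{lemma}

\begin{proof}
Split $\ell\in\cE$ into homogeneous parts $\ell^{(n)}$ of degree $n$ in $q-\xi$. Then $G(\ell)^{(n)}$ depends only on $\ell^{(0)},\dots,\ell^{(n)}$.

In degree zero, the fixed points are the arrays $\ell^{\bm}_t=c_t(b^{\bm}(t))$ of mean-field equilibria. One exists by Brouwer's theorem. For two equilibria $b,b'$, we add the optimality inequalities, using \eqref{pinsker} with no sample. This gives
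\[
\sum_t|b(t)-b'(t)|^2\le-C\sum_t\langle b(t)-b'(t),c_t(b(t))-c_t(b'(t))\rangle\le0.
\]
So $\ell^{\bm}$ is unique.

Fix $\ell^{(0)}=\ell^{\bm}$. For $n\ge1$, $G(\ell)^{(n)}$ is the sum of a linear term $A_n\ell^{(n)}$ and a function of the lower-order parts. Let $A_0$ be the derivative of the degree-zero map at $\ell^{\bm}$. It suffices to show that each $\mathrm{Id}-A_n$ is injective. The fixed point equation can then be solved uniquely degree by degree, and $DG(\ell^*)$ is block triangular with diagonal blocks $A_n$.

Suppose that $\psi=A_n\psi$. Then $\psi$ does not depend on $\omega$, because no array in the range of $G$ does. By the chain rule and homogeneity,
\begin{equation}\label{An}
\psi_t(q)=\kappa^nDc_t(b^{\bm}(t))\,\dot b_t(q),\qquad q\in\sD_t,
\end{equation}
with $\kappa^0=1$. Here $\dot b_t(q)$ is the first-order change of $b^{\bm}(t)$ when the shocks keep the law $\xi$ and the policy at each time $\tau\le t$ responds to the cost perturbation $(\psi_{t'}(q^{[\tau]}))_{t'\ge\tau}$.

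We show by induction on $t_0$ that $\psi_t(q)=0$ for all $q\in\sD_{t_0}$ and $t\ge t_0$. Fix such a $q$. By the induction hypothesis, the policy is unperturbed before time $t_0$. From $t_0$ on we have $q^{[\tau]}=q$, so the policy responds to the single perturbation $(\psi_t(q))_{t\ge t_0}$. Denote first-order changes by dots, and let $\dot\mu_t$ be the state marginal of $\dot b_t$. Then $\dot\mu_{t_0}=0$, and differentiating \eqref{soft} gives
\[
\dot V_t(x)=\sum_a\pi^{\bm}_t(a|x)\dot Q_t(x,a),\qquad \dot b_t=\dot\mu_t\,\pi_t^{\bm}+b^{\bm}(t)\,(\dot V_t-\dot Q_t).
\]
It follows that
\[
\langle\dot b_t,\dot Q_t\rangle=\langle\dot\mu_t,\dot V_t\rangle-\langle b^{\bm}(t),(\dot Q_t-\dot V_t)^2\rangle.
\]
Differentiating the recursion for $Q$ gives $\langle\dot b_t,\dot Q_t-\psi_t(q)\rangle=\langle\dot\mu_{t+1},\dot V_{t+1}\rangle$, with zero on the right for $t=T$. Summing over $t$,
\[
\sum_{t\ge t_0}\langle\dot b_t,\psi_t(q)\rangle=-\sum_{t\ge t_0}\big\langle b^{\bm}(t),(\dot Q_t-\dot V_t)^2\big\rangle.
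\]
The left side is nonnegative by \eqref{An} and monotonicity. Hence $b^{\bm}(t)(\dot V_t-\dot Q_t)=0$ for all $t\ge t_0$. Forward induction gives $\dot b_t=0$, and \eqref{An} gives $\psi_t(q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let the distance between two fields be the least $M\in[0,\infty]$ such that $|b_t(q)-b'_t(q)|\le M(t+1)|q-\xi|^r$ for all $t,q$. Suppose that $M<\infty$. For the arrays $\Gamma(b)$ and $\Gamma(b')$, \eqref{p1} gives
\[
\Delta_t(\omega,q)\le\sum_{\tau\ge t}K_\tau M(\tau+1)\kappa^r|q-\xi|^r\le2L\kappa^rM|q-\xi|^r.
\]
By \eqref{p2}, $\Phi\circ\Gamma$ contracts distances by the factor $L\kappa^r<1$.

Since $H(\ell^*)=\ell^*+O(|q-\xi|^r)$, the field $\Phi(\ell^*)$ is at finite distance from its image. The fields at finite distance from $\Phi(\ell^*)$ thus form a complete metric space that is mapped into itself. It contains a unique solution $b^\kappa$. This solution is a uniform limit of continuous iterates. It is regular because $\Phi(\ell^*)$ is smooth.

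If $b$ is any regular solution, then $\Gamma(b)=\ell+O(|q-\xi|^r)$ for some $\ell\in\cE$. By \eqref{p1} and \eqref{p2}, $b=\Phi(\ell)+O(|q-\xi|^r)$. Applying $\Gamma$ gives $\ell=G(\ell)$. So $\ell=\ell^*$, and $b=b^\kappa$.
\end{proof}

We put $\ell^\kappa=\Gamma(b^\kappa)$. This array is continuous, and
\begin{equation}\label{lk}
H(\ell^\kappa)=\ell^\kappa,\qquad \pi[\ell^\kappa]=\pi^\kappa,\qquad \ell^\kappa=\ell^*+O(|q-\xi|^r).
\end{equation}

\subsection{Polynomial Approximate Equilibria}

For the constant array $\ell^{\bm}$ we have $\pi^N[\ell^{\bm}]=\pi^{\bm}$. Under this policy, $E_\eta|b^{N,i}(t)-b^{\bm}(t)|\le C(E_\eta|\hat q-\xi|+N^{-1/2})$. So \eqref{s3} gives
\begin{equation}\label{first}
|(H_N(\ell^{\bm})-\ell^{\bm})_t(\eta)|\le C\rho_N(q).
\end{equation}
For $\kappa>0$ we need an error of order $\rho_N^r$. The limit array $\ell^\kappa$ is not accurate enough in general, since it omits the finite-population corrections. We obtain all the necessary corrections at once from the fact that sampling preserves polynomials.

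\begin{lemma}\label{lem-poly}
Let $k_N\ge d$. Suppose that, for every fixed value of $(S_1,\dots,S_N)$, the variable $Y$ is a sum of functions each depending on the shocks of at most $d$ agents. Then, for each $\omega$, $E_{(\omega,q)}Y$ is a polynomial in $q$ of degree at most $d$.
\end{lemma}

\begin{proof}
The samples are independent of $\eta_i(t)$, so we may fix them. Integrate out all shocks except the histories up to time $t$ of the agents in $S_i\cup\{i\}$. Each term becomes a function of $\omega$ and of at most $d$ sampled histories. Given $\eta_i(t)$, the sampled histories are a uniformly random arrangement of a list containing each $\omega'\in\Omega_t$ exactly $k_Nq(\omega')$ times. The probability that $d$ given positions carry given values is a product of $d$ affine functions of $q$.
\end{proof}

\begin{proposition}\label{prop-approx}
If $\kappa>0$, there are $\tilde\ell_N\in\cE$ with $\tilde\ell_N\to\ell^*$ and
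\[
|(H_N(\tilde\ell_N)-\tilde\ell_N)_t(\eta)|\le C\rho_N(q)^r\qquad\text{for all $t$ and $\eta=(\omega,q)$}.
\]
\end{proposition}

\begin{proof}
Since $\kappa>0$, we have $|q-\xi|\le C\rho_N(q)$. Fix a closed ball $\cK\subset\cE$ centered at $\ell^*$. Consider functions $f_N(\omega,q)$ on attainable points and a function $f(\omega,q)$ that is $C^r$ in $q\in\sD_t$, all depending on a parameter $\ell\in\cK$. Write $f_N\simeq f$ if there are polynomials $\tilde f_N(\omega,\cdot)$ of degree less than $r$, with coefficients continuous in $\ell$, such that
\[
|f_N-\tilde f_N|\le C\rho_N^r\quad\text{and}\quad\tilde f_N\to\cT f,\qquad\text{uniformly in }\ell\in\cK.
\]

The attainable $q$ form a grid that becomes dense in $\sD_t$. On polynomials of bounded degree, the maximum over this grid is therefore equivalent to the norm of the coefficients, uniformly for large $N$. This gives the following criterion.
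\begin{itemize}
\item[$(*)$] Suppose that $f_N=P_N+O(\rho_N^r)$, where the $P_N$ are polynomials of bounded degree. Suppose that their grid values are continuous in $\ell$ and converge, uniformly also in $\ell$, to those of a polynomial $P$ with $\cT P=\cT f$. Then $f_N\simeq f$, with $\tilde f_N=\cT P_N$.
\end{itemize}

\emph{Step 1: $m^N_t[\ell]\simeq m_t[\ell]$.} The relation $\simeq$ is preserved when a smooth map $F$ is applied to finitely many functions: take $\cT F(\tilde f_N)$ as the new polynomial. It is also preserved when a function of $\eta_i(\tau)$ is regarded as a function of $\eta_i(t)$ with $t\ge\tau$, because $q\mapsto q^{[\tau]}$ is affine, fixes $\xi$ and does not increase $\rho_N$.

Next let $f_N\simeq f$ at time $t+1$. By \eqref{s3},
\[
E_\eta f_N(\eta_i(t+1))=E_\eta\tilde f_N(\eta_i(t+1))+O(\rho_N(q)^r).
\]
The first term on the right is a polynomial of degree at most $r$ by Lemma~\ref{lem-poly}. By \eqref{s1}, it converges uniformly to $\sum_w\xi_{t+1}(w)\,\cT f((\omega,w),q)$. So $(*)$ gives
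\[
E_\eta f_N(\eta_i(t+1))\simeq\sum_w\xi_{t+1}(w)f((\omega,w),q).
\]
Backward induction in \eqref{bellN} now yields $Q^N[\ell]\simeq Q[\ell]$ and $\pi^N[\ell]\simeq\pi[\ell]$. The law $m^N_t[\ell]$ is a polynomial in the policies at times $\tau\le t$, so the claim follows. Let $\tilde m_N$ be the polynomial associated with $m^N_t[\ell]$.

\emph{Step 2: $H_N(\ell)\simeq H(\ell)$.} Let the other agents use $\pi^N[\ell]$. Put
\[
m_j=m^N_t[\ell](\eta_j(t)),\qquad \tilde m_j=\tilde m_N(\eta_j(t)),\qquad b^0_N=\sum_\omega\xi(\omega)\,\tilde m_N(\omega,\xi).
\]
Given $\cG$, the measure $b^{N,i}(t)$ is within $O(N^{-1/2})$ of the average of the $m_j$ in $L^r$. Each $m_j$ is within $C\rho_N(s_j)$ of $\tilde m_N((w_j(0),\dots,w_j(t)),\xi)$. The average of the latter vectors is within $C(|\hat q-\xi|+1/N)$ of $b_N^0$. By \eqref{s3},
\[
\|b^{N,i}(t)-b^0_N\|_{\eta,r}\le C\rho_N(q).
\]
Let $\tilde c_N$ be the Taylor polynomial of $c_t$ of degree $r-1$ at $b_N^0$. Then
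\[
H_N(\ell)_t(\eta)=E_\eta\,\tilde c_N(b^{N,i}(t))+O(\rho_N(q)^r).
\]

Expand each monomial of degree $n<r$ in $b^{N,i}(t)$ as an average over $n$-tuples of agents. Given $\cG$, the expectation of each term is either zero or a product of entries of the $m_j$, one for each distinct agent in the tuple. Replace every $m_j$ by $\tilde m_j$ in the resulting expression for $E[\tilde c_N(b^{N,i}(t))|\cG]$, and call the result $Y_N$. All factors are bounded, so the replacement costs at most $\frac C{N}\sum_{j\ne i}\rho_N(s_j)^r$. By \eqref{s3},
\[
H_N(\ell)_t(\eta)=E_\eta Y_N+O(\rho_N(q)^r).
\]

For fixed samples, each $\tilde m_j$ is a sum of functions of the shocks of at most $r$ agents. By Lemma~\ref{lem-poly}, $E_\eta Y_N$ is a polynomial of degree at most $r^2$. Its grid values are continuous in $\ell$. Tuples with a repeated agent have total weight $O(1/N)$, so
\[
Y_N=\tilde c_N\Big(\frac1{N-1}\sum_{j\ne i}\tilde m_j\Big)+O(1/N).
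\]
By \eqref{s1}, $E_\eta Y_N$ converges uniformly to
\[
P(q)=\tilde c\Big(\sum_{\omega'}(Bq)(\omega')\,(\cT m_t[\ell])(\omega',Bq)\Big),
\]
where $\tilde c$ is the Taylor polynomial of $c_t$ of degree $r-1$ at $\Phi(\ell)_t(\xi)$. Since $\cT P=\cT H(\ell)_t$, criterion $(*)$ applies.

\emph{Step 3: the fixed point.} By Step 2, there are continuous maps $G_N:\cK\to\cE$ such that $G_N\to G$ uniformly and $|H_N(\ell)-G_N(\ell)|\le C\rho_N^r$. By Lemma~\ref{lem-jet}, we may define
\[
\Psi_N(\ell)=\ell-(\mathrm{Id}-DG(\ell^*))^{-1}\big(\ell-G_N(\ell)\big).
\]
The uniform limit of these maps fixes $\ell^*$ and has zero derivative there. So each sufficiently small closed ball around $\ell^*$ is mapped into itself by $\Psi_N$ for large $N$. Brouwer's theorem gives fixed points $\tilde\ell_N\to\ell^*$, and these satisfy $G_N(\tilde\ell_N)=\tilde\ell_N$.
\end{proof}

\subsection{From Typical to Rare Observations}\label{sec-final}

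Let $\Delta$ and $e$ now compare the equilibrium array $\bar\ell_N$ with another array $\ell$. Write $\bar\ell_N-\ell=(H_N(\bar\ell_N)-H_N(\ell))+(H_N(\ell)-\ell)$. Then \eqref{p1} and \eqref{p3} give
\begin{equation}\label{key}
\Delta_t(\eta)\le\sum_{\tau\ge t}E_\eta\Big[K_\tau\,e_\tau(\eta_j(\tau))+\big|(H_N(\ell)-\ell)_\tau(\eta_i(\tau))\big|\Big].
\end{equation}

\begin{proposition}\label{prop-weight}
Let Assumption~\ref{as2} hold, and let arrays $\ell_N$ satisfy $|H_N(\ell_N)-\ell_N|\le C\rho_N^r$. Then, for $\ell=\ell_N$ and large $N$, we have $\Delta_t(\eta)\le C'\rho_N(q)^r$ for all $t$ and $\eta=(\omega,q)$.
\end{proposition}

\begin{proof}
Let $M=\max_{t,\eta}\Delta_t(\eta)/\rho_N(q)^r$, which is finite. By \eqref{p2},
\begin{equation}\label{eM}
e_\tau(\eta_j(\tau))\le\tfrac12(\tau+1)\,M\rho_N(s_j)^r.
\end{equation}
Fix $\vartheta\in(L\kappa^r,1)$. Choose $U_0$ so that $L(\kappa_N+C_r/U_0)^r\le\vartheta$ for large $N$, where $C_r$ is the constant in \eqref{s2}.

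Suppose first that $\rho_N(q)\ge U_0N^{-1/2}$. Then \eqref{key}, \eqref{eM}, \eqref{s2} and \eqref{s3} give
\[
\Delta_t(\eta)\le LM\big(\kappa_N\rho_N(q)+C_rN^{-1/2}\big)^r+C\rho_N(q)^r\le(\vartheta M+C)\,\rho_N(q)^r.
\]

Suppose now that $\rho_N(q)<U_0N^{-1/2}$. Here we use monotonicity. By Lemmas~\ref{lem-stab} and~\ref{lem-samp},
\[
E\,e_\tau(\eta_j(\tau))\le C\big(E\rho_N(s_j)^{2r}\big)^{1/2}\le CN^{-r/2}\le C\rho_N(q)^r.
\]
Let $A=\{|\hat q-\xi|\le UN^{-1/2}\}$. By \eqref{s4}, $E_\eta[e_\tau(\eta_j(\tau));A]\le CC_U\rho_N(q)^r$. By \eqref{s3} and Markov's inequality, $\rP_\eta(A^c)\le CU_0/U$. So \eqref{eM}, \eqref{s3} and the Cauchy--Schwarz inequality give
\[
E_\eta[e_\tau(\eta_j(\tau));A^c]\le C(U_0/U)^{1/2}M\rho_N(q)^r,
\]
with $C$ independent of $U$. For $U$ large enough, \eqref{key} again yields $\Delta_t(\eta)\le(\vartheta M+C)\rho_N(q)^r$.

The two cases together give $M\le\vartheta M+C$, so $M$ is bounded.
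\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Part (a) was proved in Lemma~\ref{lem-stab}.

(b) If $\kappa=0$, apply Proposition~\ref{prop-weight} with $r=1$ and $\ell_N=\ell^{\bm}$, using \eqref{first}. Since $\sup\rho_N\to0$ and $\pi^0=\pi^{\bm}$, the claim follows.

Let $\kappa>0$. If arrays $\ell_N$ converge uniformly to a continuous array $\ell$, then \eqref{s1} and backward induction show that
\begin{equation}\label{cons}
Q^N[\ell_N]-Q[\ell]\to0\quad\text{and}\quad H_N(\ell_N)-H(\ell)\to0
\end{equation}
uniformly on attainable points. Propositions~\ref{prop-approx} and~\ref{prop-weight} give
\[
\osc\big(Q^N_t[\bar\ell_N]-Q^N_t[\tilde\ell_N]\big)(\cdot,\eta)\le C\rho_N(q)^r.
\]
By \eqref{cons} and \eqref{lk}, $Q^N[\tilde\ell_N]-Q^N[\ell^\kappa]=O(|q-\xi|^r)+o(1)$. Let $\Delta$ compare $\bar\ell_N$ with $\ell^\kappa$. We have shown that, for some constant $M$,
\begin{equation}\label{boot}
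\Delta_t(\eta)\le M|q-\xi|^r+o(1)\qquad\text{uniformly in }t,\eta.
\end{equation}
By \eqref{cons} and \eqref{lk}, $H_N(\ell^\kappa)-\ell^\kappa\to0$ uniformly. Inserting \eqref{boot} into \eqref{p2} and \eqref{key}, and using \eqref{s1}, we get
\[
\Delta_t(\eta)\le LM\,E_\eta|s_j-\xi|^r+o(1)=L\kappa^rM|q-\xi|^r+o(1).
\]
So \eqref{boot} holds with $(L\kappa^r)^nM$ in place of $M$, for every fixed $n$. Hence $\max\Delta\to0$, and $\pi^N-\pi^N[\ell^\kappa]\to0$ uniformly. Finally, $\pi^N[\ell^\kappa]-\pi^\kappa\to0$ uniformly by \eqref{cons}.

(c) Condition on the shocks only. The samples are independent, so the paths $z_1,\dots,z_N$ are still independent. The conditional probability that $z_i$ equals a given path is
\[
\prod_tp_t\big(x(t)|z(t-1),w_i(t)\big)\cdot E\Big[\prod_t\pi^N_t\big(a(t)|x(t),\eta_i(t)\big)\,\Big|\,w_1,\dots,w_N\Big].
\]
The last factor equals $\prod_t\pi^\kappa_t(a(t)|x(t),\hat q^{[t]})+o(1)$, uniformly in the shocks. For $\kappa>0$ this follows from (b), the continuity of $\pi^\kappa$, and the bound $E[\,|s_i-\hat q|\,|\,w_1,\dots,w_N]\le CN^{-1/2}$. For $\kappa=0$ it follows from (b), because $\pi^0$ does not depend on $q$.

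Since $\pi^\kappa$ is bounded away from zero, the conditional law of $z_i$ is $P_\kappa^{\hat q}(\cdot|w_i)$ up to a uniform factor $e^{o(1)}$. Let $\Lambda$ be a probability vector with $N\Lambda$ integer-valued. It is the empirical measure of $\exp(-N\langle\Lambda,\log\Lambda\rangle+O(\log N))$ configurations \cite[Section 2.1]{DeZe}, and $\hat q=\Lambda_\Omega$ in each of them. Therefore
\[
\rP\{d^N=\Lambda\}=\exp\big(-NI_\kappa(\Lambda)+o(N)\big)
\]
uniformly in $\Lambda$. Both sides vanish if $\Lambda$ charges a path with $\prod_tp_t=0$. The remaining measures form a closed face of the simplex. On this face $I_\kappa$ is continuous, and the possible values of $d^N$ become dense. Their number is polynomial in $N$. This gives the LDP for $d^N$.

The flow $(b^N(t))_{t\le T}$ is a continuous image of $d^N$, so its LDP follows from the contraction principle \cite[Theorem 4.2.1]{DeZe}.
\end{proof}

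\section{Failure of Large Deviations Principle}

We now prove Theorem~\ref{thm3}. The idea is that a small change of the cost very near $\xi$ can switch the regular solution, far from $\xi$, between $0$ and the function $h$ of \eqref{h}.

\begin{proof}[Proof of Theorem~\ref{thm3}]
In the family \eqref{ex}, take $\lambda\in(\kappa^{-r},L_0)$, and take $\varepsilon$ so small that $(1+\varepsilon)(\lambda+\varepsilon)+\varepsilon\le L_0$. Then $\alpha>r$ in \eqref{h}.

Let $\chi$ be smooth, even and nondecreasing in $|y|$, with $\chi=0$ for $|y|\le1$ and $\chi=1$ for $|y|\ge2$. For $d\in(0,1/4]$ put
\[
h_d(y)=h(y)\chi(y/d),\qquad g_d(y)=h_d(y/\kappa)+\lambda h_d(y).
\]
The pair $(h_d,g_d)$ solves \eqref{lin}. The function $g_d$ is smooth and supported in $\{\kappa d\le|y|\le2d\}$. Its $C^r$ norm is $O(d^{\alpha-r})$, which tends to zero with $d$.

We will choose $1/4\ge d_1>d_2>\cdots$ with $\|g_{d_n}\|_{C^r}\le\varepsilon2^{-n}$, and set
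\[
g^{(n)}=\sum_{l\le n}(-1)^{l+1}g_{d_l},\qquad u^{(n)}=\sum_{l\le n}(-1)^{l+1}h_{d_l}.
\]
The numbers $\chi(y/d_l)\in[0,1]$ are nondecreasing in $l$, so $|u^{(n)}|\le\theta$ on $[-1,1]$. Thus $u^{(n)}$ solves \eqref{exeq} for $g^{(n)}$. It vanishes near $0$, so it is regular of every order. Since $g^{(n)}$ is $C^\infty$, Theorem~\ref{thm2} applies to this game, with a larger value of $r$. Its rate function is $R(\nu\,|\,\beta_0\otimes\beta_{u^{(n)}(\bar x(\nu))})$. On $[1/2,1]$ we have $u^{(n)}=h$ for odd $n$ and $u^{(n)}=0$ for even $n$.

Let $\nu^*=\beta_1\otimes\beta_\theta$. Then $R(\nu^*|\beta_0\otimes\beta_0)>\log2$. Choose $\gamma>0$ and an open neighborhood $O$ of $\nu^*$ in $\P(\sZ)$ such that $\bar x\ge1/2$ and $R(\,\cdot\,|\beta_0\otimes\beta_0)\ge\log2+3\gamma$ on the closure of $O$. Let $F\subset O$ be a closed neighborhood of $\nu^*$. For odd $n$ the rate at $\nu^*$ is $\log2$, since $h(1)=\theta$. So, in the game with $g^{(n)}$ and for all large $N$, the equilibrium is unique and
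\begin{equation}\label{alt}
\begin{aligned}
\tfrac1N\log\rP\{b^N(0)\in F\}&\ge-\log2-\gamma&&\text{if $n$ is odd},\\
\tfrac1N\log\rP\{b^N(0)\in O\}&\le-\log2-2\gamma&&\text{if $n$ is even}.
\end{aligned}
\end{equation}

Having chosen $d_1,\dots,d_n$, pick such an $N=N_n>N_{n-1}$. Then pick $d_{n+1}<1/(2N_n)$, subject to the earlier requirements. The limit $g=\lim_ng^{(n)}$ is $C^r$ with $|g'|\le\varepsilon$, so its game satisfies Assumption~\ref{as1} with $L\le L_0$.

The $N_n$-agent game evaluates $g$ only at multiples of $1/(N_n-1)$, and at those points $g=g^{(n)}$. So \eqref{alt} holds at $N=N_n$ in the game with $g$. An LDP with a rate function $J$ would now give
\[
-\log2-\gamma\le-\inf_FJ\le-\inf_OJ\le-\log2-2\gamma,
\]
which is impossible.

Lemma~\ref{lem-stab} uses only Assumption~\ref{as1}, so the equilibrium is unique for large $N$. With $\ell=\ell^{\bm}$ and \eqref{first}, the same lemma shows that each $m_i(0)$ is within $O(N^{-1/2})$ in $L^2$ of its value under $\pi^{\bm}$. By conditional independence, $b^N(0)\to b^{\bm}(0)$ in probability.
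\end{proof}

\section{Conclusion}

For finite, entropy-regularized games with monotone costs and privately sampled shocks, we have identified the rate function of the exact Nash equilibria under the condition $L\kappa^r<1$. It is given by the regular solution of the belief equation. Beyond this threshold, uniqueness of equilibrium and the law of large numbers do not imply an LDP. We have not treated the borderline case $L\kappa^r=1$ or the regime $k_N/N\to1$. Another open problem is to let the agents sample controlled states instead of shocks. The likelihood of an observation then depends on the equilibrium policy, and Lemmas~\ref{lem-stab} and~\ref{lem-samp} no longer apply.

\end{document}
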